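# A Randomly Weighted Parallel Extragradient Method with Order-Optimal Complexity Exponent for Systems of Variational Inequalities and Fixed Point Problems with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems of variational inequalities and fixed point problems in a real Hilbert space when up to $f$ unidentified members are outliers, so that the system may have no solution. The other members are given by uniformly continuous pseudomonotone operators and demicontractive mappings, and have a common solution within a known distance $R$ of the starting point. Given $k>f\ge1$ and $0<\varepsilon\le R/400$, we seek a point at which fewer than $k$ residuals exceed $\varepsilon$. The cost of this task is governed by
$$\Lambda=f\log\Big(1+\frac af\Big)+a\log\Big(1+\frac{f}{a+k-f}\Big),\qquad a=\Big(\frac{fR}{k\varepsilon}\Big)^2 .$$
A parallel extragradient method that combines separating half-spaces with random weights solves the problem almost surely. For Lipschitz operators it takes $O((R/\varepsilon)^4)e^{O(\Lambda)}$ expected iterations, with constants depending only on the Lipschitz and demicontractivity constants. Conversely, in the worst case over the dimension and the number of constraints, every randomized method needs $e^{\Omega(\Lambda)}$ evaluations, even for metric projections or monotone Lipschitz operators. For quasi-nonexpansive mappings, the logarithm of the optimal query complexity is $\Theta(\Lambda+\log(R/\varepsilon))$. Under an error bound, restarting the method gives strong convergence to an exact common solution of the reliable members.

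**Keywords:** extragradient method; variational inequalities; common fixed point; inconsistent system; outliers; oracle complexity

**MSC:** 65K15; 47J25; 90C33; 90C60

---

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. The variational inequality (VI) associated with $A:C\to H$ asks for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C,$$
and we write $VI(C,A)$ for its solution set. Given operators $A_1,\dots,A_N$ and mappings $T_1,\dots,T_M$, parallel extragradient methods look for a point of
$$\Big(\bigcap_{i=1}^N VI(C,A_i)\Big)\cap\Big(\bigcap_{j=1}^M Fix(T_j)\Big).\tag{1}$$
Their convergence theorems assume that (1) is nonempty. When the constraints come from separate measurements or users, one wrong constraint can destroy this assumption. We ask what it costs to do without it.

Put $I=\{1,\dots,N+M\}$, where $N$ or $M$ may be zero, and define the residuals
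$$r_i(x)=\|x-P_C(x-A_ix)\|\quad(i\le N),\qquad r_{N+j}(x)=\|x-T_jx\|\quad(j\le M).$$
We call $x\in C$ an *$(\varepsilon,k)$-solution* if $r_i(x)>\varepsilon$ for fewer than $k$ indices $i\in I$.

**Problem 1.** *Let $x_1\in C$, $R,\varepsilon>0$ and integers $k>f\ge1$ be given. Suppose that some $x^*\in C$ with $\|x^*-x_1\|\le R$ solves all but at most $f$ of the constraints. Find an $(\varepsilon,k)$-solution.*

The choice $k=f+1$ allows no more violations than are allowed to $x^*$. Larger values of $k$ give up some constraints in exchange for speed.

For consistent systems, Censor et al. [1] proposed a parallel hybrid method that intersects the half-spaces supplied by the operators, and Anh and Phuong [2] added fixed point constraints. Hieu [3] kept only the extragradient point farthest from the iterate:
$$i_n=\operatorname{argmax}\{\|z_n^i-x_n\|:i=1,\dots,N\}.$$
Jolaoso and Aphane [4], whose paper is our starting point, treated pseudomonotone operators and demicontractive mappings without either device. They find points $z_n^i$ by a line search and project $x_n$ onto the single half-space
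$$\Big\{x\in H:\sum_{i=1}^N\beta_n^i\langle A_iz_n^i,x-z_n^i\rangle\le0\Big\},\tag{2}$$
where the convex weights $\beta_n^i$ are left to the user.

The difference matters for Problem 1. One outlier can remove $x^*$ from an intersection, and it can be the farthest element at every iteration. In (2), its influence can be limited by its weight. The question is how to choose the weights when the outliers cannot be recognized.

Inconsistent feasibility problems are usually replaced by least-squares problems; see the survey [5] and the recent work [6]. A least-squares solution may violate every constraint. Minimizing the number of violations is NP-hard for linear systems [7] and has been studied for optimization problems of fixed dimension [8]. Quantile Kaczmarz methods [9] handle corrupted linear equations under assumptions on the matrix.

The closest quantitative results that we know concern learning a half-space with margin $\gamma$ to within a factor $\alpha$ of the best error. There the constraints are explicit linear inequalities, and $\gamma,\alpha$ correspond to $\varepsilon/R$ and $k/f$. Long and Servedio [10] reach $\alpha$ of order $\gamma^{-1}/\sqrt{\log(1/\gamma)}$ in polynomial time. Diakonikolas et al. [11] give a proper learner whose running time has exponent $1/(\alpha\gamma)^2$ up to logarithmic factors. Their lower bounds rest on complexity hypotheses and do not match for growing $\alpha$. Our constraints are nonlinear and are accessible only through evaluation, and we count evaluations.

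For $D>0$, put $a=Df^2/k^2$ and
$$\Lambda(D)=\Lambda_1+\Lambda_2,\qquad \Lambda_1=f\log\Big(1+\frac af\Big),\qquad\Lambda_2=a\log\Big(1+\frac f{a+k-f}\Big).\tag{3}$$
With $D=R^2/\varepsilon^2$ and $R\ge400\varepsilon$, our contributions are the following.

- We give a parallel method with random weights. If the reliable constraints are Lipschitz pseudomonotone VIs and demicontractive fixed point problems, it solves Problem 1 in $O(D^2)e^{O(\Lambda(D))}$ expected iterations (Corollary 1). The bound does not depend on $N$, $M$ or the dimension, and the method uses no Lipschitz constant.
- We prove unconditionally that every randomized method needs $e^{\Omega(\Lambda(D))}$ queries on some finite-dimensional system of metric projections or monotone $1$-Lipschitz VIs (Theorem 3).
- For quasi-nonexpansive mappings, with unrestricted dimension and number of constraints, we determine the logarithm of the optimal query complexity up to absolute constant factors, for all $k>f\ge1$ (Corollary 2).
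- Under an error bound, we obtain strong convergence to an exact solution of the reliable constraints (Theorem 2). The lower bound persists under this error bound.

Formula (3) contains several different regimes.

| Range | Order of $\Lambda(D)$ |
|---|---|
| $k=f+1$ | $\log\binom{f+\lceil D\rceil}{f}$ |
| $f+D\le k\le2f$ | $D\log\frac{k}{k-f}$ |
| $k\ge2f$ and $k^2\le fD$ | $f\log(1+fD/k^2)$ |
| $k\ge2f$ and $k^2\ge fD$ | $Df^2/k^2$ |

## 2. Preliminaries

All logarithms are natural. The metric projection $P_C$ is nonexpansive, and for $z\in C$,
$$z=P_Cx\iff\langle x-z,y-z\rangle\le0,\quad\forall y\in C.\tag{4}$$

**Definition 1.** *An operator $A:C\to H$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$. A mapping $T:H\to H$ with $Fix(T)\neq\emptyset$ is $\kappa$-demicontractive, where $0\le\kappa<1$, if*
$$\|Tx-z\|^2\le\|x-z\|^2+\kappa\|x-Tx\|^2,\quad\forall x\in H,\ z\in Fix(T).$$
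*For $\kappa=0$ it is called quasi-nonexpansive.*

Expanding the square turns the last inequality into
$$\langle x-Tx,x-z\rangle\ge\tfrac{1-\kappa}2\|x-Tx\|^2.\tag{5}$$

**Lemma 1** ([12])**.** *For $x\in C$ and $v\in H$, the function $\lambda\mapsto\|x-P_C(x-\lambda v)\|/\lambda$ is nonincreasing on $(0,\infty)$.*

For probability measures $\mathbb P'\ll\mathbb P$ on a finite set, the relative entropy is $KL(\mathbb P'\|\mathbb P)=\mathbb E'\log(d\mathbb P'/d\mathbb P)$. By the chain rule [13], the relative entropy of a sequence of random draws is the $\mathbb P'$-expected sum of the conditional relative entropies of the draws.

**Lemma 2.** *If $KL(\mathbb P'\|\mathbb P)\le t$ and $\mathbb P'(E)\ge1/2$, then $\mathbb P(E)\ge\frac14e^{-2t}$.*

**Proof.** The log-sum inequality, applied to $E$ and its complement, gives $t\ge-\log2+\mathbb P'(E)\log(1/\mathbb P(E))$. □

**Lemma 3.** *The quantities in (3) satisfy*

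(i) $(\log2)\min\{a,f\}\le\Lambda_1\le a$ *and* $\Lambda_2\le f$;

(ii) $\Lambda(tD)\le t\Lambda(D)$ *for* $t\ge1$.

**Proof.** Part (i) follows from $(\log2)\min\{x,1\}\le\log(1+x)\le x$ for $x\ge0$. For (ii), note that $\Lambda_1/a$ and $\Lambda_2/a$ are nonincreasing in $a$. □

## 3. Algorithm and Convergence Analysis

We work under the following hypotheses.

**Assumption 1.** *There is a set $G\subset I$, unknown to the method, with $|I\setminus G|\le f$, such that:*

(A1) *every $A_i:C\to H$ is continuous, and $A_i$ is pseudomonotone and uniformly continuous if $i\in G$;*

(A2) *for some $\kappa\in[0,1)$, the mapping $T_j:H\to H$ is $\kappa$-demicontractive whenever $N+j\in G$;*

(A3) *the set $Sol=\{x\in C:r_i(x)=0\ \forall i\in G\}$ contains a point $x^*$ with $\|x^*-x_1\|\le R$.*

Indices in $G$ are *reliable*, and the others are *outliers*. Nothing is assumed about an outlying $T_j$.

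For $x\in C$ with $r_i(x)>\varepsilon$, we define a unit vector $g_i(x)$. If $i=N+j$, let $g_i(x)=(x-T_jx)/\|x-T_jx\|$. If $i\le N$, we use the projection-contraction direction of [14,15]. Take the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which $y=P_C(x-\lambda A_ix)$ satisfies
$$\lambda\|A_ix-A_iy\|\le\tfrac12\|x-y\|,\tag{6}$$
and put
$$w=x-y-\lambda(A_ix-A_iy),\qquad g_i(x)=w/\|w\|.$$

---

**Algorithm 1: Randomly weighted extragradient method**

**Initialization:** Given $x_1,R,\varepsilon,f,k$ and an integer $K\ge1$, set $h=R/\sqrt K$ and $\Omega=\{x:\|x-x_1\|\le R\}$.

- *Rule A (used if $k\ge2f$).* Set $\beta_1^i=1$ for all $i\in I$, and
$$B=\min\Big\{K,\Big\lceil\frac{k^2}f\Big\rceil\Big\},\qquad\nu=\frac1{16\sqrt B},\qquad\pi=\begin{cases}B/(16K),&B<K,\\1,&B=K.\end{cases}$$
- *Rule B (used if $k<2f$).* Mark each $i\in I$ independently with probability $K/(K+k-1)$.

**Iterative step:** For $n=1,\dots,K$:

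**Step 1.** Compute the residuals $r_i(x_n)$ in parallel. If fewer than $k$ exceed $\varepsilon$, return $x_n$. Otherwise let $V_n$ consist of the $k$ smallest indices with $r_i(x_n)>\varepsilon$, and compute $g_n^i=g_i(x_n)$ for $i\in V_n$ in parallel.

**Step 2.** Under Rule A, set $d_n=\frac1k\sum_{i\in V_n}\beta_n^ig_n^i$. Under Rule B, set $d_n=g_n^i$ for the smallest marked $i\in V_n$, and report failure if there is none.

**Step 3.** Set $x_{n+1}=P_CP_\Omega(x_n-hd_n)$.

**Step 4** (Rule A only)**.** Let $\Gamma_n=(\langle g_n^i,g_n^j\rangle)_{i,j\in V_n}$. Draw $\sigma_n$ uniformly from $\{-1,1\}^{V_n}$ and put $\zeta_n=\Gamma_n^{1/2}\sigma_n$. Let $c_{n+1}^i$ count the sets $V_1,\dots,V_n$ that contain $i$, with $c_1^i=0$. For $i\in V_n$:

- if $c_{n+1}^i<B$, set $\beta_{n+1}^i=P_{[0,1]}(\beta_n^i+\nu\zeta_n^i)$;
- if $c_{n+1}^i=B$, toss an independent coin, and set $\beta_{n+1}^i=0$ with probability $\pi$ and $\beta_{n+1}^i=1$ otherwise.

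All other weights are unchanged.

**Stopping criterion:** If no point has been returned after $K$ iterations, report failure.

---

**Remark 1.** *The vector $d_n$ is normal to a weighted combination of half-spaces, as in (2). We take a short step along it because that combination may exclude $x^*$. Under Rule A, a weight performs a random walk during its first $B$ uses and is then fixed. An index whose weight is fixed at $0$ is called dismissed. A run has finitely many possible outcomes, so no measurability assumption is needed.*

Choose $\delta>0$ such that $\|A_ix-A_iy\|\le\varepsilon/2$ for all reliable $A_i$ whenever $\|x-y\|\le\delta$. Put
$$\Delta=\min\Big\{\frac\delta4,\frac{(1-\kappa)\varepsilon}2\Big\}.$$

**Lemma 4.** *Let $x\in C$ and $r_i(x)>\varepsilon$. Then $g_i(x)$ is well defined. If $i\in G$, then $\langle g_i(x),x-z\rangle\ge\Delta$ for all $z\in Sol$.*

**Proof.** For $i>N$, use (5). Let $i\le N$ and write $y_\lambda=P_C(x-\lambda A_ix)$. Lemma 1 gives $\|x-y_\lambda\|>\lambda\varepsilon$ for $\lambda\le1$. Hence (6) holds whenever $\|A_ix-A_iy_\lambda\|\le\varepsilon/2$. Since $y_\lambda\to x$ as $\lambda\to0$, the search is finite.

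Put $e=x-y$. By (6), $\|w-e\|\le\|e\|/2$. Thus $w\ne0$ and
$$2\langle w,e\rangle\ge\|w\|^2+\tfrac34\|e\|^2\ge\|w\|\|e\|.$$
Now let $i\in G$ and $z\in Sol$. Pseudomonotonicity gives $\langle A_iy,y-z\rangle\ge0$, and (4) gives $\langle x-\lambda A_ix-y,y-z\rangle\ge0$. Therefore $\langle w,y-z\rangle\ge0$, and so $\langle g_i(x),x-z\rangle\ge\|e\|/2$.

If $\lambda=1$, then $\|e\|>\varepsilon$. Otherwise $2\lambda$ was rejected, so $\|x-y_{2\lambda}\|>\delta$, and Lemma 1 gives $\|e\|>\delta/2$. □

**Remark 2.** *Applied with all $\varepsilon>0$, Lemma 4 shows that $Sol$ is the intersection of $C$ with a family of closed half-spaces. Hence $Sol$ is closed and convex.*

Write $u_n=x_n-x^*$, and let $\bar n\le K$ be the number of times that Step 3 is executed.

**Lemma 5.** *Every iterate lies in $C\cap\Omega$, so $\|u_n\|\le2R$. Moreover,*
$$\sum_{n\le\bar n}\langle d_n,u_n\rangle\le hK.\tag{7}$$

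**Proof.** The mapping $P_C$ is nonexpansive and fixes $x_1$, so it maps $\Omega$ into $C\cap\Omega$. Both projections in Step 3 fix $x^*$, and $\|d_n\|\le1$. Hence
$$\|u_{n+1}\|^2\le\|u_n\|^2-2h\langle d_n,u_n\rangle+h^2.$$
Sum over $n$ and use $\|u_1\|^2\le R^2=h^2K$. □

The next two lemmas concern Rule A. Put
$$p=\frac fk\le\frac12,\qquad\varphi_n^i=\langle g_n^i,u_n\rangle,\qquad\eta=\frac p{16R\sqrt K}.$$
A reliable index has $\varphi_n^i\ge\Delta$, while an outlier can have $\varphi_n^i$ as low as $-2R$. We would like to move each weight in the direction of $\varphi_n^i$, but this number is unknown. The correlations in Step 4 let the noise imitate this movement for all indices at once, at an entropy cost that does not grow with their number.

Let $\mathbb P$ be the law of the random draws in a run, and let $\mathcal F_n$ be the history preceding Step 4 of iteration $n$.

**Lemma 6.** *There is a law $\mathbb P'\ll\mathbb P$ with the following properties.*

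(i) *For $i\in V_n$, we have $\nu\zeta_n^i=\eta\varphi_n^i+\nu\xi_n^i$, where $\mathbb E'[\xi_n^i\mid\mathcal F_n]=0$ and $\mathbb E'[(\xi_n^i)^2\mid\mathcal F_n]\le1$.*

(ii) *Every coin tossed for an outlier dismisses it. The other coins have their original conditional law.*

(iii) $KL(\mathbb P'\|\mathbb P)\le4Bp^2+f\log(1/\pi)$.

**Proof.** The linear map $t\mapsto\sum_{i\in V_n}t_ig_n^i$ from $\mathbb R^{V_n}$ to $H$ has a polar decomposition $U_n\Gamma_n^{1/2}$ with $\|U_n\|\le1$. Taking adjoints gives $\varphi_n=\Gamma_n^{1/2}U_n^*u_n$. Set $m_n=(\eta/\nu)U_n^*u_n$. Then
$$\|m_n\|\le2R\eta/\nu=2p\sqrt{B/K}\le1.$$
Under $\mathbb P'$, let the coordinates of $\sigma_n$ be conditionally independent signs with mean vector $m_n$, and toss the coins as in (ii). The conditional mean of $\nu\zeta_n$ is $\eta\varphi_n$. The conditional covariance of $\sigma_n$ is at most the identity, so the conditional variance of $\zeta_n^i$ is at most $(\Gamma_n)_{ii}=1$. This proves (i).

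A sign with mean $m$ has relative entropy
$$\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m)\le m^2$$
with respect to a fair sign. The signs therefore contribute at most $K\cdot4p^2B/K$. At most $f$ coins are altered, and each contributes $\log(1/\pi)$. The chain rule gives (iii). □

**Lemma 7.** *The following estimates hold.*

(i) $\displaystyle\mathbb E'\sum_{n\le\bar n}\ \sum_{i\in V_n\setminus G}\beta_n^i\varphi_n^i\ge-9hkK$.

(ii) $\displaystyle\mathbb E'\sum_{n\le\bar n}\ \sum_{i\in V_n\cap G}(1-\beta_n^i)\le kK/8$.

**Proof.** (i) Fix an outlier $i$. If $i\in V_n$ and $c_n^i<B$, then
$$\mathbb E'[(\beta_{n+1}^i)^2\mid\mathcal F_n]\le(\beta_n^i+\eta\varphi_n^i)^2+\nu^2\le(\beta_n^i)^2+2\eta\beta_n^i\varphi_n^i+4\eta^2R^2+\nu^2.$$
For $c_{n+1}^i<B$, this follows from Lemma 6(i) and $|P_{[0,1]}t|\le|t|$. For $c_{n+1}^i=B$, the left side is zero.

There are at most $B$ such iterations, and after the $B$-th the weight stays zero. Since $B(4\eta^2R^2+\nu^2)\le1/8$, summation gives
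$$\mathbb E'\sum_{n\le\bar n:\ i\in V_n}\beta_n^i\varphi_n^i\ge-\frac9{16\eta}=-\frac{9hkK}f.$$
Adding over at most $f$ outliers proves (i).

(ii) For $i\in G$, put $e_n^i=1-\beta_n^i$ if $c_n^i<B$, and $e_n^i=0$ otherwise. Suppose that $i\in V_n$ and $c_{n+1}^i<B$. Since $\varphi_n^i>0$, we have $0\le e_{n+1}^i\le|e_n^i-\nu\xi_n^i|$. Thus
$$\mathbb E'[(e_{n+1}^i)^2\mid\mathcal F_n]\le(e_n^i)^2+\nu^2.$$
Consider
$$\Phi_n=\sum_{i\in G}\max\{B-c_n^i,0\}\,(e_n^i)^2.$$
For $i\in V_n\cap G$, the conditional expected change of the $i$-th term is at most $B\nu^2-(e_n^i)^2$. This follows from the preceding estimate when $c_{n+1}^i<B$, and directly from the definition otherwise. The other terms do not change. As $\Phi_1=0$ and $\Phi_{\bar n+1}\ge0$, we obtain
$$\mathbb E'\sum_{n\le\bar n}\sum_{i\in V_n\cap G}(e_n^i)^2\le kKB\nu^2=\frac{kK}{256}.$$
There are at most $kK$ terms. By the Cauchy–Schwarz inequality, the corresponding expected sum of the $e_n^i$ is at most $kK/16$.

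The remaining contribution to (ii) comes from dismissed reliable indices. If $B=K$, no index is used after dismissal. If $B<K$, at most $kK/B$ coins are tossed, because the counters sum to at most $kK$. The expected number of dismissed reliable indices is then at most $\pi kK/B=k/16$, and each contributes at most $K$. This proves (ii). □

We can now prove the main upper bound.

**Theorem 1.** *Let Assumption 1 hold, let $k>f\ge1$, and let $K\ge6400R^2/\Delta^2$. Then Algorithm 1 returns an $(\varepsilon,k)$-solution in $C\cap\Omega$ with probability at least $\frac14e^{-25\Lambda(K)}$.*

**Proof.** We have $\Delta\ge80h$. In this proof, $a,\Lambda_1,\Lambda_2$ are evaluated at $D=K$.

**Case A:** $k\ge2f$. Let
$$\Sigma=\mathbb E'\sum_{n\le\bar n}\sum_{i\in V_n\cap G}\beta_n^i.$$
Multiplying (7) by $k$ and using Lemmas 4 and 7(i), we get $hkK\ge80h\Sigma-9hkK$. Hence $\Sigma\le kK/8$.

On the other hand, $|V_n\cap G|\ge k/2$, so Lemma 7(ii) gives $\Sigma\ge\frac k2\mathbb E'\bar n-kK/8$. It follows that $\mathbb E'\bar n\le K/2$. A failed run has $\bar n=K$, so the run succeeds with $\mathbb P'$-probability at least $1/2$. By Lemmas 2 and 6(iii),
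$$\mathbb P(\text{success})\ge\tfrac14\exp\big(-8Bp^2-2f\log(1/\pi)\big).$$

If $a\le f$, then $B=K$ and $\pi=1$, and Lemma 3 gives $8Bp^2=8a\le12\Lambda_1$. If $a>f$, then $B=\lceil k^2/f\rceil$, so $Bp^2\le5f/4$ and $\pi\ge f/(16a)$. In that case
$$8Bp^2+2f\log(1/\pi)\le(10+2\log16)f+2f\log(a/f)\le25\Lambda_1.$$

**Case B:** $f<k<2f$. The argument is in the spirit of the random sampling technique of Clarkson and Shor [16]. Put $s=k-f$ and $t=K/(K+k-1)$. With probability at least $(1-t)^f$, no outlier is marked. We condition on this event.

Every executed step now has $\langle d_n,u_n\rangle\ge80h$, so (7) forces $\bar n<K$. The run can therefore fail only in Step 2.

Generate the marks of the reliable indices on demand, from an infinite sequence of independent Bernoulli($t$) variables. At iteration $n$, scan $V_n$ in increasing order, assign the next unused variable to each reliable index met for the first time, and stop at the first marked index. Each iteration consumes at most one variable equal to $1$.

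Since $|V_n\cap G|\ge s$, failure in Step 2 means that at least $s$ zeros and at most $K-1$ ones have been consumed. This cannot happen if exactly $K$ of the first $K+s-1$ variables equal $1$. Using $\binom mK\ge(m/K)^K$, we obtain the unconditional bound
$$\mathbb P(\text{success})\ge\binom{K+s-1}Kt^K(1-t)^{k-1}\ge\Big(1+\frac f{K+s-1}\Big)^{-K}\Big(1+\frac K{k-1}\Big)^{-(k-1)}.$$
Here $a\le K\le4a$, $k-1\le2f$ and $K+s-1\ge(a+s)/2$. Since $x\log(1+K/x)$ increases with $x$, the negative logarithm of the right side is at most
$$4a\log\Big(1+\frac{2f}{a+s}\Big)+2f\log\Big(1+\frac{2a}f\Big)\le8\Lambda(K).\qquad□$$

A returned point has passed the test in Step 1, so independent runs can be repeated until one succeeds. A random choice of $K$ removes the need to know $\Delta$.

---

**Algorithm 2: Repeated runs**

Given $x_1,R,\varepsilon,f,k$, draw an integer $j\ge1$ with probability $2\cdot3^{-j}$ and run Algorithm 1 with $K=2^j$. Repeat independently until a point is returned.

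---

**Corollary 1.** *Let Assumption 1 hold and $k>f\ge1$. Then Algorithm 2 returns an $(\varepsilon,k)$-solution almost surely. If the reliable $A_i$ are $L$-Lipschitz and $D=R^2/\varepsilon^2\ge1$, the expected total number of iterations is at most*
$$c\,D^2e^{c\Lambda(D)},$$
*where $c$ depends only on $L$ and $\kappa$.*

**Proof.** Let $\bar K=2^j$, $j\ge1$, be the least such power that is at least $6400R^2/\Delta^2$. It is drawn with probability at least $\bar K^{-2}$. The expected length of a run is at most $\sum_{j\ge1}2(2/3)^j=4$. By Theorem 1 and Wald's identity, the expected total is at most $16\bar K^2e^{25\Lambda(\bar K)}$, which is finite.

In the Lipschitz case take $\delta=\varepsilon/(2L)$. Then $D\le\bar K\le c'D$, with $c'$ depending only on $L$ and $\kappa$, and Lemma 3(ii) applies. □

Recovering an exact solution of the reliable constraints requires some redundancy, since otherwise the data need not determine $Sol$. We use the following error bound, with a known $\mu\ge1$:
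$$\operatorname{dist}(x,Sol)\le\mu\varepsilon'\quad\text{for every }\varepsilon'>0\text{ and every }(\varepsilon',k)\text{-solution }x.\tag{8}$$

**Theorem 2.** *Let Assumption 1 and (8) hold, with $k>f\ge1$. Put $z_0=x_1$ and $R_t=2^{-t}R$. Let $z_{t+1}$ be the output of Algorithm 2 with starting point $z_t$, radius $R_t$ and tolerance $R_t/(2\mu)$. Then, almost surely, $\{z_t\}$ converges strongly to a point $z\in Sol$, and*
$$\|z_t-z\|\le2^{1-t}R.$$
*If the reliable $A_i$ are $L$-Lipschitz, each stage takes at most $c\mu^4e^{c\Lambda(\mu^2)}$ expected iterations, with $c$ depending only on $L$ and $\kappa$.*

**Proof.** Suppose that $\operatorname{dist}(z_t,Sol)\le R_t$, as holds for $t=0$. By Remark 2, condition (A3) holds at stage $t$, so the stage ends almost surely. Its output satisfies $\|z_{t+1}-z_t\|\le R_t$ by Lemma 5, and $\operatorname{dist}(z_{t+1},Sol)\le R_{t+1}$ by (8). Thus $\{z_t\}$ is a Cauchy sequence, its limit lies in $Sol$, and the stated estimate holds. The cost follows from Corollary 1 with $D=4\mu^2$ and Lemma 3(ii). □

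**Remark 3.** *Neither weak sequential continuity of the $A_i$ nor demiclosedness of the $I-T_j$ was used. The bounds $f$ and $R$ are inputs to the method, whereas $L$, $\kappa$ and $\delta$ are not.*

## 4. Worst-Case Examples

In this section we compare Algorithm 2 with all randomized methods. A *query* is a point, and its answer consists of the values of all the operators at that point. Computation between queries is free, and queries may be placed anywhere.

We take $C=H$ finite-dimensional and $x_1=0$. A nonempty closed convex set $S$ can be presented either as the mapping $T=P_S$ or as the monotone $1$-Lipschitz operator $Ax=x-P_Sx$. The two give the same information and the same residual $\operatorname{dist}(x,S)$. It therefore suffices to construct systems of sets.

We hide the solution at the tip of a cone attached to a known convex body. Hiding a point in this way is a familiar device in oracle lower bounds for convex bodies; see, e.g., [17]. Our body is a zonoid trimmed region in the sense of Koshevoy and Mosler [18].

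Fix integers $\ell,q\ge1$ and numbers $b>0$ and $0<\theta\le1/16$. Split the coordinates of $\mathbb R^{\ell q}$ into $\ell$ blocks of size $q$. Let $X\in\{0,1\}^{\ell q}$ have exactly one $1$ in each block, placed uniformly and independently. Put
$$\tau=\theta^{\ell/4},\qquad Z=\{b\,\mathbb E[WX]:0\le W\le1/\tau,\ \mathbb EW=1\},\qquad S_X=\operatorname{conv}(Z\cup\{bX\}),$$
where $W$ ranges over functions of $X$. The set $Z$ is nonempty, compact and convex. Every $y\in Z$ lies in $[0,b]^{\ell q}$ and satisfies $\sum_ly_l=b\ell$ and $\|y\|\le b\sqrt\ell$.

**Lemma 8.** (i) *For each fixed $v$, we have $\mathbb P(P_{S_X}v\ne P_Zv)<\tau$.*

(ii) *If $y\in Z$ and $J$ is a set of at most $\theta\ell q$ coordinates, then $\sum_{l\in J}y_l\le b\ell/2$.*

**Proof.** (i) By (4), the projections differ only on the event
$$E=\{\langle v-P_Zv,bX-P_Zv\rangle>0\}.$$
If $\mathbb P(E)\ge\tau$, the density $W=\mathbf 1_E/\mathbb P(E)$ gives a point $y\in Z$ with $\langle v-P_Zv,y-P_Zv\rangle>0$. This contradicts (4).

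(ii) Write $y=b\,\mathbb E[WX]$ and $X_J=\sum_{l\in J}X_l$. Let $j_r$ be the number of elements of $J$ in block $r$. Jensen's inequality, independence and the arithmetic–geometric mean inequality give
$$\theta^{-\mathbb E[WX_J]}\le\mathbb E[W\theta^{-X_J}]\le\frac1\tau\prod_{r=1}^\ell\Big(1+\frac{j_r}{\theta q}\Big)\le\frac{2^\ell}\tau\le\theta^{-\ell/2}.$$
Hence $\mathbb E[WX_J]\le\ell/2$. □

**Lemma 9.** *Let $R\ge\varepsilon$. Consider a fixed finite list of hyperplanes, with repetitions allowed, each of the form $\{y:y_l=c\}$ with $c\notin(0,b)$. Suppose that*

(C1) $b\sqrt\ell\le R$;

(C2) *every possible value of $bX$ lies on all but at most $f$ members of the list;*

(C3) *every $y\in Z$ has distance greater than $2\varepsilon$ from at least $k$ members of the list.*

*Form a system from this list and $k$ copies of $S_X$. It satisfies Assumption 1 and (8), with $Sol=\{bX\}$ and $\mu=3R/\varepsilon$. A randomized method making at most $Q$ queries returns an $(\varepsilon,k)$-solution with probability at most $(Q+1)\tau$, on average over $X$.*

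**Proof.** Let $G$ index the constraints satisfied by $x^*=bX$. Assumption 1 follows from (C1) and (C2).

Let $x$ be an $(\varepsilon',k)$-solution. Since $S_X$ occurs $k$ times, $x$ is within $\varepsilon'$ of a point $z=(1-t)x^*+ty$, where $y\in Z$ and $t\in[0,1]$. Among the $k$ hyperplanes supplied for $y$ by (C3), at least one, say $\Pi$, is within $\varepsilon'$ of $x$. The distance to $\Pi$ is affine and nonnegative on $[0,b]^{\ell q}$, so
$$2\varepsilon'\ge\operatorname{dist}(z,\Pi)\ge t\operatorname{dist}(y,\Pi)\ge2t\varepsilon.$$
Consequently $\|x-x^*\|\le\varepsilon'+2Rt\le3R\varepsilon'/\varepsilon$. This proves (8). It also proves $Sol=\{x^*\}$, since a point of $Sol$ is an $(\varepsilon',k)$-solution for every $\varepsilon'>0$.

Now fix the random choices of the method. Run it, for at most $Q$ queries, on the system with $Z$ in place of $S_X$. Its queries and its output $v$ form a set of at most $Q+1$ points that do not depend on $X$. By Lemma 8(i), with probability at least $1-(Q+1)\tau$, the projections onto $Z$ and $S_X$ agree at all these points.

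On this event the method also outputs $v$ for the true system, and $\operatorname{dist}(v,S_X)=\operatorname{dist}(v,Z)$. If this distance exceeds $\varepsilon$, the $k$ copies of $S_X$ have residual greater than $\varepsilon$. Otherwise (C3), applied to $P_Zv$, gives $k$ hyperplanes at distance greater than $\varepsilon$ from $v$. In both cases the method fails. Averaging over its random choices finishes the proof. □

In the next three examples, $a,\Lambda_1,\Lambda_2$ are evaluated at $D=R^2/\varepsilon^2$, and $a\ge2^{15}$.

**Example 1.** Suppose that $a\le2^{15}f$. Take
$$\ell=\lfloor2^{-15}a\rfloor,\qquad w=\lfloor f/\ell\rfloor,\qquad q=\lceil32k/f\rceil,\qquad\theta=1/16,\qquad b=5q\varepsilon,$$
and list each hyperplane $\{y_l=0\}$ exactly $w$ times. Since $q\le33k/f$ and $25\cdot33^2<2^{15}$, condition (C1) holds. Since $f/2\le w\ell\le f$, condition (C2) holds and $w\theta\ell q\ge k$.

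If (C3) failed at $y\in Z$, the set $J=\{l:y_l>2\varepsilon\}$ would satisfy $|J|<k/w\le\theta\ell q$. Lemma 8(ii) would give
$$\frac{b\ell}2\le\sum_{l\notin J}y_l\le2\varepsilon\ell q=\frac{2b\ell}5,$$
which is impossible. Thus Lemma 9 applies, and
$$\log(1/\tau)=\ell\log2\ge2^{-17}a\ge2^{-17}\Lambda_1.$$

**Example 2.** Suppose that $a>2^{15}f$. Take
$$\ell=f,\qquad q=\Big\lfloor\frac k{5f}\sqrt{\frac af}\Big\rfloor,\qquad\theta=\frac k{fq},\qquad b=5q\varepsilon,$$
and list each hyperplane $\{y_l=0\}$ once. Then $\theta\le10\sqrt{f/a}<1/16$. Conditions (C1) and (C2) are immediate. Since $\theta\ell q=k$, condition (C3) follows as in Example 1. Moreover,
$$\log(1/\tau)\ge\frac f8\log\frac a{100f}\ge\frac{\Lambda_1}{16}.$$

**Example 3.** Put $s=k-f$ and $\rho=f/(a+s)$, and suppose that $\rho\ge64$. Take
$$\ell=\lfloor a/49\rfloor,\qquad w=\lceil4s/\ell\rceil,\qquad q=1+\Big\lfloor\frac f{w\ell}\Big\rfloor,\qquad\theta=1/q,\qquad b=7\varepsilon.$$
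Since $4s\le w\ell\le4(a+s)$, we have $q\ge\rho/4\ge16$. List each hyperplane $\{y_l=b\}$ exactly $w$ times, and add $f-w\ell(q-1)$ copies of $\{y_1=-3\varepsilon\}$. Condition (C1) holds because $a\le D$. The point $bX$ violates exactly $f$ members of the list, which gives (C2).

A point $y\in Z$ has fewer than $3\ell/4$ coordinates with $y_l\ge5\varepsilon$. Otherwise a set of $\lceil3\ell/4\rceil\le\theta\ell q$ coordinates would have sum at least $15\varepsilon\ell/4>b\ell/2$, contrary to Lemma 8(ii). Hence the number of listed hyperplanes at distance greater than $2\varepsilon$ from $y$ is at least
$$w(\ell q-3\ell/4)+f-w\ell(q-1)=f+w\ell/4\ge k.$$
This is (C3). Finally, $\ell\ge a/98$ and $q^2\ge1+\rho$, so
$$\log(1/\tau)=\frac\ell4\log q\ge\frac{\Lambda_2}{784}.$$

Together, these examples cover the whole range of parameters.

**Theorem 3.** *Let $k>f\ge1$, $R\ge400\varepsilon$ and $Q\ge1$. For every randomized method making at most $Q$ queries, there is a finite system of metric projections in some Euclidean space, satisfying Assumption 1 and (8) with $\mu=3R/\varepsilon$, on which the method returns an $(\varepsilon,k)$-solution with probability at most*
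$$(Q+1)\exp\big(-2^{-20}\Lambda(R^2/\varepsilon^2)\big).$$
*The same holds for systems of VIs with monotone $1$-Lipschitz operators.*

**Proof.** Suppose first that $a<2^{15}$. Since $D>2^{17}$, we have $k>2f$. Then $\Lambda_2\le a$ and $\Lambda\le2^{16}$. The asserted bound exceeds $1$, and $k$ copies of $\{0\}$ form a suitable system.

Let $a\ge2^{15}$. If $\Lambda_2\le7\Lambda_1$, Example 1 or Example 2 gives $\log(1/\tau)\ge2^{-17}\Lambda_1\ge2^{-20}\Lambda$.

If $\Lambda_2>7\Lambda_1$, then $\rho\ge64$. Indeed, for $\rho<64$, Lemma 3(i) would give
$$\Lambda_2\le\min\{a\log65,f\}\le\frac{\log65}{\log2}\Lambda_1<7\Lambda_1.$$
Example 3 therefore applies and gives $\log(1/\tau)\ge\Lambda/896$.

In either case, Lemma 9 bounds the average success probability over $X$, so the bound holds for some value of $X$. □

When $\Lambda$ is small, the remaining cost is polynomial. The following version of a classical argument of Nemirovsky and Yudin [19] shows that such a cost is necessary.

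**Example 4.** Let $R\ge400\varepsilon$ and $m=\lfloor D/4\rfloor$. Choose $\sigma\in\{-1,1\}^m$ uniformly, and put $S_l=\{y\in\mathbb R^m:\sigma_ly_l\ge2\varepsilon\}$. Define $Ty=P_{S_l}y$ for the smallest $l$ with $\sigma_ly_l<\varepsilon$. If there is no such $l$, let $Ty$ be the projection onto $\bigcap_lS_l$. Then $T$ is quasi-nonexpansive, and its fixed point set $\bigcap_lS_l$ contains the point $2\varepsilon\sigma$ of norm at most $R$. Consider $k$ copies of $T$.

After each query, reveal $\sigma_1,\dots,\sigma_l$, or all the signs if there is no such $l$. This determines the answer. Each previously unrevealed sign passes the test $\sigma_ly_l\ge\varepsilon$ with conditional probability at most $1/2$. A query therefore reveals at most two new signs in expectation.

Treat the output as one more query. An $(\varepsilon,k)$-solution reveals all $m$ signs. By Markov's inequality, $Q$ queries give success probability at most $2(Q+1)/m$.

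**Corollary 2.** *Let $k>f\ge1$, $R\ge400\varepsilon$ and $D=R^2/\varepsilon^2$. Let $Q^*$ be the least number of queries with which a randomized method solves Problem 1 with probability at least $1/2$ for every finite system of quasi-nonexpansive mappings on every Euclidean space $C=H$. There are absolute constants $c_1,c_2>0$ such that*
$$c_1\big(\Lambda(D)+\log D\big)\le\log Q^*\le c_2\big(\Lambda(D)+\log D\big).$$

**Proof.** For fixed point constraints, an iteration of Algorithm 1 uses one query. The upper bound follows from Corollary 1 and Markov's inequality.

Example 4 gives $Q^*\ge D/20$, so $(Q^*)^2\ge D$. Theorem 3 gives $(Q^*)^2\ge2(Q^*+1)\ge\exp(2^{-20}\Lambda(D))$. Multiply these two inequalities and take logarithms. □

**Remark 4.**

(i) *In the setting of Corollary 2, polynomially many queries in $R/\varepsilon$ suffice exactly when $\Lambda(D)=O(\log D)$. For $f\ge D$, this says that $k/f$ must be at least of order $(R/\varepsilon)/\sqrt{\log(R/\varepsilon)}$.*

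(ii) *For general VIs, an iteration also evaluates operators at the line search points. This does not help on the systems of Theorem 3, because $P_S(x-\lambda(x-P_Sx))=P_Sx$ for $0\le\lambda\le1$. Each iteration on those systems can be simulated by one query.*

(iii) *In Theorem 3, every point within $\varepsilon=3R/\mu$ of $Sol$ is an $(\varepsilon,k)$-solution. For $\mu\ge1200$, reducing the distance to $Sol$ from $R$ to $3R/\mu$ therefore takes $e^{\Omega(\Lambda(\mu^2))}$ queries in the worst case. The exponent in Theorem 2 is thus also of optimal order.*

## 5. Conclusions

We have determined, up to constant factors in the exponent and polynomial factors in $R/\varepsilon$, the worst-case cost of allowing $f$ outliers in a system of Lipschitz pseudomonotone variational inequalities and demicontractive fixed point problems. Here cost is measured in parallel iterations, $R\ge400\varepsilon$, and the dimension and number of constraints are unrestricted. The weighted combination of half-spaces used in [4] leads to a method attaining this cost once the weights are chosen at random. No randomized method improves the order of the exponent, even with exact projections and an error bound.

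The constants in our upper and lower exponents are far apart, and we make no claim about practical running times. The sharp constants and the complexity of deterministic methods are not settled here.

## References

1. Censor, Y.; Gibali, A.; Reich, S.; Sabach, S. Common solutions to variational inequalities. *Set-Valued Var. Anal.* **2012**, *20*, 229–247.
2. Anh, P.N.; Phuong, N.X. A parallel extragradient-like projection method for unrelated variational inequalities and fixed point problems. *J. Fixed Point Theory Appl.* **2018**, *20*, 74.
3. Hieu, D.V. Parallel and cyclic hybrid subgradient extragradient methods for variational inequalities. *Afr. Mat.* **2017**, *28*, 677–692.
4. Jolaoso, L.O.; Aphane, M. An efficient parallel extragradient method for systems of variational inequalities involving fixed points of demicontractive mappings. *Symmetry* **2020**, *12*, 1915.
5. Censor, Y.; Zaknoon, M. Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review. *Pure Appl. Funct. Anal.* **2018**, *3*, 565–586.
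6. Campoy, R.; López-Pastor, C.; Torregrosa-Belén, D. Graph splitting algorithms for inconsistent feasibility problems. *arXiv* **2026**, arXiv:2611.02825.
7. Amaldi, E.; Kann, V. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theor. Comput. Sci.* **1995**, *147*, 181–210.
8. Matoušek, J. On geometric optimization with few violated constraints. *Discrete Comput. Geom.* **1995**, *14*, 365–384.
9. Haddock, J.; Needell, D.; Rebrova, E.; Swartworth, W. Quantile-based iterative methods for corrupted systems of linear equations. *SIAM J. Matrix Anal. Appl.* **2022**, *43*, 605–637.
10. Long, P.M.; Servedio, R.A. Learning large-margin halfspaces with more malicious noise. In *Advances in Neural Information Processing Systems 24*; 2011.
11. Diakonikolas, I.; Kane, D.M.; Manurangsi, P. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *Advances in Neural Information Processing Systems 32*; 2019; arXiv:1908.11335.
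12. Gafni, E.M.; Bertsekas, D.P. Two-metric projection methods for constrained optimization. *SIAM J. Control Optim.* **1984**, *22*, 936–964.
13. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed.; Wiley: Hoboken, NJ, USA, 2006.
14. He, B.S. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **1997**, *35*, 69–76.
15. Solodov, M.V.; Tseng, P. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* **1996**, *34*, 1814–1830.
16. Clarkson, K.L.; Shor, P.W. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **1989**, *4*, 387–421.
17. Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **2001**, *48*, 63–105.
18. Koshevoy, G.; Mosler, K. Zonoid trimming for multivariate distributions. *Ann. Stat.* **1997**, *25*, 1998–2017.
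19. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
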